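# How Accurate Can an A/B Test Be under Markovian Interference? The Bias-Variance Frontier via Complex Mixing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In an A/B test on a dynamic system, treating one unit changes the state met by later units. Suppose treatment moves the transition kernel by at most $\delta$ in total variation. The Differences-in-Q's estimator then has bias $O(\delta^2)$, a bound that does not shrink with the length $T$ of the experiment. Truncated importance weighting is consistent, but its rate ignores $\delta$. We determine the best possible accuracy for systems with arbitrarily many states that regenerate with probability $1-\gamma$ per step. The minimax mean squared error is $T^{-\alpha}$, and the least variance compatible with bias $\beta$ is $\beta^{2-2/\alpha}/T$, both up to logarithmic factors. The exponent $\alpha$ is given exactly by an interpolation problem in $\mathbb C^2$. It exceeds the Hu–Wager exponent if and only if $\delta<\gamma/2$. In a balanced experiment, $1-\alpha\sim\log\log(1/\delta)/(2\log(1/\delta))$ as $\delta\to0$. The estimator mixes an unbiased and a biased weight at each time step, lets the mixing weight be complex, and averages along a contour. It never uses the states, while the lower bound covers all estimators that observe them.

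## 1 Introduction

Marketplaces, ride-hailing services and recommender systems often evaluate an intervention by assigning each arriving user to treatment or control at random. Because users share a system state, a difference in means does not estimate the long-run effect of treating everyone. Farias et al. (2022) called this *Markovian interference*. For kernels within total-variation distance $\delta$, they located three points on the bias-variance curve. The naive estimator has bias of order $\delta$. Their Differences-in-Q's (DQ) estimator has bias $O(\delta^2)$. Unbiased estimators can require variance exponential in the number of states. Johari, Peng and Xing (2026) obtain second-order bias without observing states. Hu and Wager (2023) use no bound on $\delta$ and obtain mean squared error $O(T^{-\alpha_{\rm HW}})$, where

$$\alpha_{\rm HW}=\frac{2}{2+t_{\rm mix}\log(1/p)},\qquad t_{\rm mix}=\frac1{\log(1/\gamma)}. \tag{1}$$

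Here $\gamma$ is the one-step contraction factor and $p\le 1/2$ is the treatment probability.

To our knowledge, the curve itself has not been determined. This leaves three questions. First, *what is the smallest error attainable in a large system?* Second, *how much variance must be paid for a given bias?* The lower bound of Farias et al. concerns unbiased estimators only. Third, *when does a small $\delta$ improve the rate (1)?*

The answers decide whether a longer experiment is worth running. The DQ bias bound stays fixed as $T$ grows, and the rate (1) is very slow in slowly mixing systems. Existing bounds do not say whether these limits belong to the estimators or to the data.

Our question parallels that of Torres et al. (2026), who study guided reinforcement learning for language models. They mix an unbiased estimator with one whose bias is controlled by a total-variation divergence, and choose the weight $\lambda$ to balance bias against variance. Our weights can be written in terms of a similar mixture at every time step. For arm $a$, assigned with probability $\mu_a$, the unbiased weight is $\mathbf 1\{A_t=a\}/\mu_a$. The constant weight $1$ has no variance and misstates the kernel by at most $\delta$. The mixture of the two is

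$$(1-\lambda)\,\frac{\mathbf 1\{A_t=a\}}{\mu_a}+\lambda . \tag{2}$$

We let $\lambda$, and an overall scale, vary analytically in a complex parameter. Cauchy's formula then splits a long product of importance weights into a part with controlled variance and a part that is cheap to discard. The dual of the resulting optimisation problem supplies the hard instances.

**Contributions.**

- We construct a contour estimator with mean squared error $O(T^{-\alpha}\log^2T)$, and prove that every estimator has worst-case error $\Omega(T^{-\alpha}/\log^3T)$ (Theorem 1).
- We determine the bias-variance frontier up to logarithmic factors (Theorem 2).
- We show that $\alpha>\alpha_{\rm HW}$ exactly when $\delta<\gamma/2$ (Corollary 2). We evaluate $\alpha$ for small interventions and for slow mixing (Section 5).
- Under the weaker mixing assumptions of earlier work, we bracket the exponent closely enough to obtain the same small-$\delta$ law (Corollary 1 and Section 5).

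**Organization.** Earlier work is discussed in Section 2. Section 3 defines the exponent and the estimator, Section 4 proves the bounds, and Section 5 evaluates the exponent. Section 6 lists what remains open.

## 2 Related Work

**Markovian Interference.** Farias et al. (2022, 2023) derive DQ from a Taylor expansion of the treatment effect, and note that higher-order corrections reduce bias at a cost in variance. The truncated policy gradient estimator of Johari, Peng and Xing (2026) has bias $O(\delta^2+\delta\gamma^k)$ and variance $O(k^2/T)$ for window $k\ge1$ and fixed $\gamma$. Their model allows time-varying kernels, which we do not consider. Glynn, Johari and Rasouli (2020) and Jia, Kallus and Yu (2023) change the design instead of the estimator. We keep the Bernoulli design.

**Off-Policy Evaluation.** Hu and Wager (2023) prove that their rate is minimax for partially observed systems under mixing and overlap assumptions alone. This is the closest result to ours, and we recover its exponent when $\delta\ge\gamma/2$. Faster rates are available when the stationary distributions overlap and nuisance functions can be learned (Kallus and Uehara, 2022). We assume neither.

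**Theoretical Foundations.** Duality between linear estimators and two-point lower bounds goes back to Donoho and Liu (1991). Complex analysis has been used for related duality problems in population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). We rely on the duality theorem of Calderón (1964), and our contour splitting is modelled on the classical comparison of complex and real interpolation (Bergh and Löfström, 1976, §4.7). Derumigny and Schmidt-Hieber (2023) derive bias-variance lower bounds from information inequalities, as we do. Hiding latent states behind many random labels is a known device in offline reinforcement learning (e.g. Foster et al., 2022). From Torres et al. (2026) we take the theme of trading variance against a total-variation bias, but use none of their theorems.

## 3 Contour-Weighted Estimation

### 3.1 Problem Formulation

A model consists of a finite state space, an arbitrary initial law, transition matrices $P_0,P_1$ and reward distributions. At each time $t=1,\dots,T$, an action $A_t$ is drawn independently of the past from $\mu=(\mu_0,\mu_1)=(1-p,p)$, where $0<p\le1/2$. Given $(S_t,A_t)=(s,a)$, a reward $Y_t\in[0,1]$ with mean $r_a(s)$ and a state $S_{t+1}\sim P_a(s,\cdot)$ are drawn independently.

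Let $J_a$ be the mean of $r_a$ under the stationary law of $P_a$, which is unique under our assumptions. The target is

$$\tau=J_1-J_0 .$$

An estimator is any real function of the state space and of $(S_t,A_t,Y_t)_{t\le T}$. Randomisation does not help, since averaging it out preserves bias and cannot increase variance.

### 3.2 Mixing Vectors and the Exponent

For $c=(c_0,c_1)\in\mathbb C^2$, weighting a step by $c_{A_t}/\mu_{A_t}$ replaces its transition matrix, in expectation, by

$$P_c=c_0P_0+c_1P_1 .$$

The mixture (2) is the case $c=(1-\lambda)e_a+\lambda\mu$, where $e_0,e_1$ are the coordinate vectors. The root mean square of the weight is

$$N_1(c)=\big(|c_0|^2/\mu_0+|c_1|^2/\mu_1\big)^{1/2}.$$

A second norm will control bias. We write $c\cdot x=c_0x_0+c_1x_1$.

**Definition 1 (Body).** A *body* is a compact convex neighbourhood $\mathcal B$ of $0$ in $\mathbb C^2$, invariant under scalars of modulus one, with $g:=\max_{x\in\mathcal B}\max_a|x_a|<1$. Its bias norm is $N_0(c)=\max_{x\in\mathcal B}|c\cdot x|$. For $0<\delta\le\gamma<1$ and $b=\gamma-\delta$, we use three cases.

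- **Regeneration.** $\mathcal B_{\rm R}=\{(b\omega+\delta\omega_0,\ b\omega+\delta\omega_1):|\omega|,|\omega_0|,|\omega_1|\le1\}$. Here $g=\gamma$ and
$$N_0(c)=b|c_0+c_1|+\delta|c_0|+\delta|c_1|.$$
- **Contraction.** $\mathcal B_{\rm D}=\{x:|x_0|,|x_1|\le\gamma,\ |x_1-x_0|\le2\delta\}$. It contains $\mathcal B_{\rm R}$, and $g=\gamma$.
- **Product.** For $u,v>0$ with $u+v<1$, $\mathcal B(u,v)=\{x:|x_0+x_1|\le2u,\ |x_1-x_0|\le2v\}$. Here $N_0(c)=u|c_0+c_1|+v|c_1-c_0|$.

A *curve* is a bounded continuous map from the strip $0\le\operatorname{Re}\zeta\le1$ to $\mathbb C^2$ that is holomorphic in the interior. We call $\operatorname{Re}\zeta=0$ the left line and $\operatorname{Re}\zeta=1$ the right line. Both are oriented upwards.

**Definition 2 (Exponent).** A curve $x$ is *admissible* for $\mathcal B$ if, for all real $y$,

$$x(iy)\in\mathcal B\qquad\text{and}\qquad \mu_0|x_0(1+iy)|^2+\mu_1|x_1(1+iy)|^2\le1 .$$

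For $\theta\in[0,1]$ let

$$\Lambda(\theta)=\sup\{|x_a(\theta)|: x\text{ admissible},\ a\in\{0,1\}\}.$$

The *exponent* $\alpha(\mathcal B)$ is the solution of $\Lambda(\alpha)=1$.

We use the following form of Calderón's duality theorem (Calderón, 1964; Bergh and Löfström, 1976, Corollary 4.5.2). Let $N_0,N_1$ be norms on $\mathbb C^2$ with dual norms $N_0^*,N_1^*$. For $0<\theta<1$ and $w\in\mathbb C^2$,

$$\inf_{c(\theta)=w}\ \max_{j=0,1}\sup_y N_j(c(j+iy))=\sup\big\{|w\cdot x(\theta)|:\ N_j^*(x(j+iy))\le1\ \text{for all }j,y\big\}, \tag{3}$$

where $c$ and $x$ range over curves. Requiring curves to vanish at infinity changes neither side, as multiplication by $e^{\epsilon(\zeta-\theta)^2}$ shows.

**Lemma 1 (Near-Extremal Curves).** The function $\log\Lambda$ is convex, and $\Lambda(\theta)\le g^{1-\theta}p^{-\theta/2}$. There is a unique $\alpha\in(0,1)$ with $\Lambda(\alpha)=1$, and $\Lambda(\theta)\le1$ exactly when $\theta\le\alpha$. Enlarging $\mathcal B$ cannot increase $\alpha$. For every integer $K\ge2$:

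(a) For each arm $a$, some curve $c$ has $c(\alpha)=e_a$ and $N_j(c(j+iy))\le1+1/K$ for $j=0,1$ and all $y$.

(b) There are an admissible curve $x$, an arm $a$ and $\kappa\in[1,(1-1/K)^{-1}]$ with $\kappa x_a(\alpha)=1$.

*Proof.* Admissibility is preserved by vertical translation. So $\Lambda$ is the supremum, over $x$ and $a$, of the functions $\theta\mapsto\sup_y|x_a(\theta+iy)|$. The three-lines theorem gives log-convexity and the upper bound.

If $\epsilon e_1\in\mathcal B$ with $\epsilon>0$, then $\epsilon^{1-\zeta}p^{-\zeta/2}e_1$ is admissible. Hence

$$\Lambda(\theta)\ge\epsilon^{1-\theta}p^{-\theta/2}. \tag{4}$$

Thus $\log\Lambda$ is finite, convex, negative near $0$ and positive near $1$, so it has a unique zero. Enlarging $\mathcal B$ can only increase $\Lambda$.

The constraints on the right of (3) are exactly admissibility, so (3) with $w=e_a$ gives (a). For (b), take $x$ and $a$ with $|x_a(\alpha)|\ge1-1/K$, and multiply $x$ by a scalar of modulus one. ∎

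### 3.3 The Contour Estimator

Fix a body with exponent $\alpha$, and a large tuning parameter $L$. Put

$$K=\Big\lceil \frac{L}{\log(1/g)}\Big\rceil,\qquad \Theta(\zeta)=\frac{\exp\big(L(\zeta-\alpha)+(\zeta-\alpha)^2\big)}{\zeta-\alpha}.$$

Then $g^K\le e^{-L}$, and $K$ is of order $L$. For arm $a$, take $c$ from Lemma 1(a). For $0\le k<K$ define

$$w_k(a_1,\dots,a_k)=\operatorname{Re}\left[\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\Theta(\zeta)\prod_{j=1}^k\frac{c_{a_j}(\zeta)}{\mu_{a_j}}\,d\zeta\right]. \tag{5}$$

For $t>K$ set

$$W_t=\frac{\mathbf 1\{A_t=a\}}{\mu_a}\left[1+\sum_{k=0}^{K-1}\Big(\frac{\mathbf 1\{A_{t-k-1}=a\}}{\mu_a}-1\Big)w_k(A_{t-k},\dots,A_{t-1})\right]. \tag{6}$$

The estimator is

$$\hat J_a=\frac1{T-K}\sum_{t=K+1}^TW_tY_t,\qquad \hat\tau_L=\hat J_1-\hat J_0 .$$

Section 5 gives the weights in closed form for product bodies.

### 3.4 Notation Table

| Symbol | Meaning |
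|---|---|
| $T,\ p,\ \tau$ | Experiment length, treatment probability, treatment effect |
| $\delta,\ \gamma,\ b$ | Kernel divergence, contraction factor, $\gamma-\delta$ |
| $P_c$ | $c_0P_0+c_1P_1$; the experiment follows $P_\mu$ |
| $\rho_t$ | Law of $S_t$ in the experiment |
| $N_0,\ N_1$ | Bias norm and variance norm |
| $\Lambda,\ \alpha$ | Interpolation function and exponent |
| $L,\ K$ | Tuning parameter and history length |

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix $0<\delta\le\gamma<1$.

**Assumption 1 (Bounded Divergence).** $D_{\rm TV}(P_0(s,\cdot),P_1(s,\cdot))\le\delta$ for every state $s$.

**Assumption 2 (Regeneration).** Some probability vector $\nu$ satisfies $P_a(s,\cdot)\ge(1-\gamma)\nu$ for all $s$ and $a$.

Let $\mathcal M$ be the class of all models satisfying both assumptions. Assumption 2 is Doeblin's condition. The estimator knows neither $\nu$ nor the regeneration times. The condition implies Assumption 1 with $\delta=\gamma$, so restricting to $\delta\le\gamma$ loses nothing.

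We also consider two weaker versions of Assumption 2.

- **(D)** $D_{\rm TV}(fP_a,f'P_a)\le\gamma D_{\rm TV}(f,f')$ for all laws $f,f'$ and both arms. This is the type of condition used by Hu and Wager and by Johari, Peng and Xing.
- **(M)** $p=1/2$, and some law $\rho$ satisfies $D_{\rm TV}(P_\mu^k(s,\cdot),\rho)\le C_*\gamma^k$ for all $s$ and $k\ge0$. Here $C_*\ge1$ and $\gamma+2C_*\delta<1$. As in Farias et al., only the experimental chain is assumed to mix.

Constants, including those hidden in $\lesssim$, $O(\cdot)$ and the words "large" and "small", depend only on $p,\gamma,\delta$ and $C_*$.

### 4.2 Bias and Variance of the Contour Estimator

In this subsection Assumption 1 holds. The body is $\mathcal B_{\rm R}$ under Assumption 2, $\mathcal B_{\rm D}$ under (D), and $\mathcal B(\gamma,2C_*\delta)$ under (M).

**Lemma 2 (Complex Contraction).** For every $c\in\mathbb C^2$, every $k\ge0$ and every complex row vector $m$ whose entries sum to zero,

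$$\|mP_c^k\|_1\lesssim N_0(c)^k\|m\|_1 .$$

Moreover, $N_0(e_0),N_0(e_1),N_0(\mu)\le g$.

*Proof.* The last claim follows from the definition of $g$ and convexity. Every $P_c$ preserves the zero-sum property.

*Under Assumption 2.* For each $s$, the measure $\min\{P_0(s,\cdot),P_1(s,\cdot)\}-(1-\gamma)\nu$ is nonnegative and has mass at least $b$. Scaling it down to mass $b$ gives stochastic matrices $Q,Q_0,Q_1$ with

$$P_a=(1-\gamma)\mathbf 1\nu+bQ+\delta Q_a .$$

Hence $mP_c=m\big(b(c_0+c_1)Q+\delta c_0Q_0+\delta c_1Q_1\big)$, which has norm at most $N_0(c)\|m\|_1$. Now iterate.

*Under (D).* On real zero-sum vectors, $P_0$, $P_1$ and $P_1-P_0$ have operator norms at most $\gamma$, $\gamma$ and $2\delta$. These bounds extend to complex vectors, because $\|m\|_1=\frac14\int_0^{2\pi}\|\operatorname{Re}(e^{i\phi}m)\|_1\,d\phi$. By the Hahn–Banach theorem,

$$N_0(c)=\min\{\gamma|u_0|+\gamma|u_1|+2\delta|u_2|:\ c=u_0e_0+u_1e_1+u_2(e_1-e_0)\}.$$

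The triangle inequality gives the one-step bound.

*Under (M).* Put $\|m\|_*=\sup_{k\ge0}\gamma^{-k}\|mP_\mu^k\|_1$. Then $\|m\|_1\le\|m\|_*\le2C_*\|m\|_1$. In this norm, $P_\mu$ and $(P_1-P_0)/2$ have operator norms at most $\gamma$ and $2C_*\delta$. The claim follows from

$$P_c=(c_0+c_1)P_\mu+(c_1-c_0)(P_1-P_0)/2 .\qquad ∎$$

**Lemma 3 (Bias).** For $T>K$, we have $|\mathbb E\hat\tau_L-\tau|\lesssim Le^{-\alpha L}$.

*Proof.* Fix an arm $a$ and a time $t>K$. Define

$$H_k(\zeta)=\rho_{t-k-1}(P_a-P_\mu)P_{c(\zeta)}^k\,r_a .$$

Averaging over the actions one step at a time gives

$$\mathbb E[W_tY_t]=\rho_tr_a+\sum_{k<K}\operatorname{Re}\left[\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\Theta H_k\,d\zeta\right].$$

The function $H_k$ is bounded, and $\Theta$ has Gaussian decay in the vertical direction. We may therefore move the contour to the left line, collecting the residue $H_k(\alpha)$.

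On the left line, $|\Theta(iy)|\lesssim e^{-\alpha L-y^2}$. The vector $\rho_{t-k-1}(P_a-P_\mu)$ sums to zero, so Lemma 2 gives $|H_k(iy)|\lesssim(1+1/K)^k\le e$. Each remaining integral is thus $O(e^{-\alpha L})$.

Since $c(\alpha)=e_a$, the residues are

$$H_k(\alpha)=\rho_{t-k-1}P_a^{k+1}r_a-\rho_{t-k}P_a^kr_a .$$

They telescope, so $\mathbb E[W_tY_t]=\rho_{t-K}P_a^Kr_a+O(Ke^{-\alpha L})$. Finally, Lemma 2 gives $|\rho_{t-K}P_a^Kr_a-J_a|\lesssim g^K\le e^{-L}$. ∎

**Lemma 4 (Variance).** For $T\ge2K$, we have $\operatorname{Var}(\hat\tau_L)\lesssim L^2e^{2(1-\alpha)L}/T$.

*Proof.* On the right line, the product in (5) has $L^2(\mu^{\otimes k})$ norm $N_1(c(\zeta))^k\le e$. Also $|\Theta(1+iy)|\lesssim e^{(1-\alpha)L-y^2}$. Minkowski's inequality gives $\|w_k\|_{L^2}\lesssim e^{(1-\alpha)L}$.

The $k$th summand in (6) has mean zero given $A_{t-k},\dots,A_t$. The terms in the bracket are therefore orthogonal, and

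$$\sigma^2:=\mathbb EW_t^2\lesssim Ke^{2(1-\alpha)L}.$$

Write $U_t=W_tY_t$. At lags up to $K$, the covariances of $U$ are at most $\sigma^2$ in absolute value. For $t'=t+K+1+j$ with $j\ge0$, the conditional mean of $U_{t'}$ given the history up to $S_{t+1}$ is $(P_\mu^j\Gamma)(S_{t+1})$. Here $\Gamma(s)$ is the mean of $U_{K+1}$ for a chain started at $s$, so $|\Gamma|\le\sigma$.

By Lemma 2, the oscillation of $P_\mu^j\Gamma$ is $O(g^j\sigma)$. Hence $|\operatorname{Cov}(U_t,U_{t'})|\lesssim g^j\sigma^2$. Summing over lags gives $\operatorname{Var}(\hat J_a)\lesssim K\sigma^2/T$ for each arm. ∎

### 4.3 Hard Instances

In this subsection $\mathcal B=\mathcal B_{\rm R}$, $L$ is large, and $K$ is as in Section 3.3. We take $x$, $a$ and $\kappa$ from Lemma 1(b), so $\kappa^K\le4$.

We first build responses to past actions that are small under random actions but much larger under constant ones. We then realise them in a Markov chain, and finally hide its states.

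**Lemma 5 (A Nearly Invisible Effect).** There is a continuous function $z:\mathbb R\to\mathbb C$ with $|z|\le1$ such that the functions

$$f_k(a_1,\dots,a_k)=\kappa^k\operatorname{Re}\int_{\mathbb R} z(y)\prod_{j=1}^kx_{a_j}(iy)\,\frac{e^{-y^2}}{\sqrt\pi}\,dy,\qquad0\le k<K, \tag{7}$$

satisfy

$$\|f_k\|_{L^2(\mu^{\otimes k})}\lesssim e^{-L},\qquad \Big|\sum_{k<K}\big[f_k(1,\dots,1)-f_k(0,\dots,0)\big]\Big|\gtrsim e^{-\alpha L}.$$

*Proof.* Put $X=\kappa x$, $\bar a=1-a$ and

$$h(\zeta)=\frac{(1-X_0(\zeta))(1-X_1(\zeta))}{\alpha-\zeta}\,e^{(\zeta-\alpha)^2-L\zeta}.$$

The singularity is removable because $X_a(\alpha)=1$. On both lines $|X_0|,|X_1|\le2p^{-1/2}$. Hence $|h(iy)|\lesssim e^{-y^2}$ and $|h(1+iy)|\lesssim e^{-L-y^2}$. By Cauchy's theorem,

$$\tilde f_k(a_1,\dots,a_k)=\frac1{2\pi i}\int h(\zeta)\prod_{j=1}^kX_{a_j}(\zeta)\,d\zeta$$

has the same value on the two lines.

On the right line, the product has $L^2$ norm at most $\kappa^k\le4$. Thus $\|\tilde f_k\|_{L^2}\lesssim e^{-L}$.

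On the left line, $|X_0|^K$ and $|X_1|^K$ are at most $4\gamma^K\le4e^{-L}$. Summing two geometric series gives

$$(1-X_0)(1-X_1)\sum_{k<K}(X_a^k-X_{\bar a}^k)=X_a-X_{\bar a}+O(e^{-L}).$$

Consequently $\Delta:=\sum_{k<K}[\tilde f_k(a,\dots,a)-\tilde f_k(\bar a,\dots,\bar a)]$ satisfies

$$\begin{aligned}\Delta&=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=0}\frac{X_a-X_{\bar a}}{\alpha-\zeta}\,e^{(\zeta-\alpha)^2-L\zeta}\,d\zeta+O(e^{-L})\\&=\big(1-X_{\bar a}(\alpha)\big)e^{-\alpha L}+O(e^{-L}).\end{aligned}$$

The second equality comes from moving the contour to the right line, across the pole at $\alpha$.

It remains to bound the coefficient from below. We have $|\mu\cdot x|\le\gamma$ on the left line and $|\mu\cdot x|\le1$ on the right line. So $|\mu\cdot x(\alpha)|\le\gamma^{1-\alpha}$, and for large $L$,

$$\mu_{\bar a}|1-X_{\bar a}(\alpha)|=|1-\mu\cdot X(\alpha)|\ge1-\kappa\gamma^{1-\alpha}\ge\tfrac12(1-\gamma^{1-\alpha}).$$

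As $\alpha<1$, this gives $|\Delta|\gtrsim e^{-\alpha L}$.

Take $z(y)=c'e^{y^2}h(iy)\bar\Delta/|\Delta|$, with a constant $c'>0$ small enough that $|z|\le1$. Then $f_k=2\sqrt\pi\,c'\operatorname{Re}(\tilde f_k\bar\Delta/|\Delta|)$, and both claims follow. ∎

**Lemma 6 (Realisation).** There are models $\mathsf M_\varepsilon\in\mathcal M$, $0\le\varepsilon\le1$, on a common state space $\mathcal H\times\{0,1\}$ with $|\mathcal H|\le K^{O(1)}$, whose reward is the last coordinate. Their effects are $\tau=\varepsilon D$, where $|D|\gtrsim e^{-\alpha L}/L$. Every function $\varphi$ of $(A_t,Y_t)_{t\le T}$ satisfies

$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\lesssim\sqrt{TL}\,e^{-L}\,\sup_\varepsilon\sqrt{\operatorname{Var}_\varepsilon\varphi}. \tag{8}$$

*Proof.* *Discretisation.* The integrands in (7) depend only on how many of the $a_j$ equal $0$ and how many equal $1$. So they form a bounded vector of dimension $O(K^2)$. The mean of such a vector lies in the convex hull of its values. By Carathéodory's theorem, we may replace the Gaussian measure in (7) by a probability measure on $O(K^2)$ points $y_j$ without changing any $f_k$. For each $j$, write

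$$x(iy_j)=(b\omega^j+\delta\omega_0^j,\ b\omega^j+\delta\omega_1^j),\qquad|\omega^j|,|\omega^j_0|,|\omega^j_1|\le1,$$

where the superscript is an index.

*The chain.* A state is a triple $(\xi,I,Y)$, with a marker $I\in\{0,1\}$ and a reward $Y\in\{0,1\}$. The particle $\xi$ is either dead or a triple $(j,k,z)$, with age $0\le k<K$ and amplitude $|z|\le1$. Under action $A$, the next particle $\xi'$ is drawn as follows.

- With probability $1-\gamma$, it is a new particle $(j,0,z(y_j))$, with $j$ drawn from the discrete measure.
- With probability $b$, it is $(j,k+1,z\omega^j)$.
- With probability $\delta$, it is $(j,k+1,z\omega_A^j)$.

In the last two cases, $\xi'$ is dead instead if $\xi$ is dead, if $k=K-1$, or if $I=1$.

Put $\chi=(1-1/K)/\kappa$, so that $1/16\le\chi^K\le1$. Define $G(j,k,z)=\chi^{K-k}\operatorname{Re}z$ and $G(\text{dead})=0$. The next marker $I'$ is an independent Bernoulli$(1/K)$ variable. The next reward is Bernoulli with mean $\frac12+\frac\varepsilon4I'G(\xi')$. The initial state is drawn by taking one step from a marked state, and we set $I_0=1$.

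Only $K^{O(1)}$ particles are reachable. The first branch gives Assumption 2. Only the third branch depends on the action, which gives Assumption 1.

*The law of the rewards.* Condition on all actions and markers. A particle of age $k$ at time $t$ was born at time $t-k$, met no marker at times $t-k,\dots,t-1$, and took $k$ steps in the last two branches. Summing over those branches multiplies its amplitude by $x_A(iy_j)$ at each step. The conditional mean of $G(\xi_t)$ is therefore

$$F_t=(1-\gamma)\chi^K\sum_{k<\min(K,t)}\frac{\mathbf 1\{I_{t-k}=\dots=I_{t-1}=0\}}{(1-1/K)^k}\,f_k(A_{t-k},\dots,A_{t-1}). \tag{9}$$

No particle survives past a marker, so the particles at distinct marked times depend on disjoint sets of random draws. Unmarked rewards are independent fair coins. Hence the $Y_t$ are conditionally independent, with means $\frac12+\frac\varepsilon4I_tF_t\in[\frac14,\frac34]$.

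*The effect.* Take constant actions and $t>K$ in (9), and average over the markers. The indicator has mean $(1-1/K)^k$. Thus $\tau=\varepsilon D$ with

$$D=\frac{(1-\gamma)\chi^K}{4K}\sum_{k<K}\big[f_k(1,\dots,1)-f_k(0,\dots,0)\big].$$

Lemma 5 gives $|D|\gtrsim e^{-\alpha L}/L$.

*The information.* By Lemma 5 and (9), $\mathbb EF_t^2\lesssim K^2e^{-2L}$. Also $F_t$ is independent of $I_t$. The law of the actions and markers does not involve $\varepsilon$. So the Fisher information about $\varepsilon$ in $(A_t,I_t,Y_t)_{t\le T}$ is at most

$$\frac13\sum_{t\le T}\mathbb E[I_tF_t^2]\lesssim TKe^{-2L}.$$

The sample space is finite, and the Cramér–Rao inequality gives

$$\Big|\frac{d}{d\varepsilon}\mathbb E_\varepsilon\varphi\Big|\lesssim\sqrt{TK}\,e^{-L}\sqrt{\operatorname{Var}_\varepsilon\varphi}.$$

Integrating over $\varepsilon$ proves (8). ∎

**Lemma 7 (Hiding the States).** Suppose $\hat\tau$ has absolute bias at most $\beta$ and variance at most $V$ throughout $\mathcal M$. Let $m\ge4T^2$ be an integer, and put $\eta_m=2T^2/m$. Then a single function $\varphi$ of $(A_t,Y_t)_{t\le T}$ has, on every $\mathsf M_\varepsilon$, variance at most $2V$ and absolute bias at most

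$$\beta+3\sqrt{\eta_m\big(V+(1+\beta)^2\big)}.$$

*Proof.* Take $n=m|\mathcal H|$ labels, and a map $\psi:[n]\to\mathcal H$ whose fibres all have size $m$. Lift $\mathsf M_\varepsilon$ to $[n]\times\{0,1\}$ by replacing the $\mathcal H$-coordinate, at each time, by a fresh uniform label from its fibre. The lifted model belongs to $\mathcal M$ and has the same effect. Define $\varphi$ by averaging $\hat\tau$ over all $T$-tuples of distinct labels, holding actions and rewards fixed.

Draw $\psi$ uniformly, and run two experiments that are independent given $\psi$. Mark the second by primes. The two unlabelled paths are independent of each other and of $\psi$.

Let $E$ be the event that all $2T$ labels are distinct. Given the paths, $E$ has probability at least $1-\eta_m\ge1/2$, and the law of the labels is invariant under permutations of $[n]$. Given the paths and $E$, the labels are thus a uniform tuple of distinct elements. So the conditional means of $\hat\tau$ and $\hat\tau'$ are $\varphi$ and $\varphi'$.

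Jensen's inequality now gives

$$\operatorname{Var}\varphi=\tfrac12\mathbb E(\varphi-\varphi')^2\le\mathbb E(\hat\tau-\hat\tau')^2\le2V,\qquad \mathbb E\varphi^2\le2\,\mathbb E\hat\tau^2 .$$

Also $\mathbb E\hat\tau^2\le V+(1+\beta)^2$ and $\mathbb E[(\hat\tau-\varphi)\mathbf 1_E]=0$. Applying Cauchy–Schwarz on the complement of $E$ bounds $|\mathbb E\hat\tau-\mathbb E\varphi|$ as required. ∎

### 4.4 Main Theorems

From now on, $\alpha=\alpha(\mathcal B_{\rm R})$ and $\alpha_{\rm D}=\alpha(\mathcal B_{\rm D})$.

**Theorem 1 (Minimax Rate).** For every $0<\delta\le\gamma<1$ and $0<p\le1/2$, and all large $T$,

$$\frac{T^{-\alpha}}{\log^3T}\ \lesssim\ \inf_{\hat\tau}\sup_{\mathcal M}\mathbb E(\hat\tau-\tau)^2\ \lesssim\ T^{-\alpha}\log^2T .$$

The contour estimator with $L=\frac12\log T$ attains the upper bound.

*Proof.* For this $L$, the squared bias in Lemma 3 and the variance in Lemma 4 are both $O(T^{-\alpha}\log^2T)$.

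For the lower bound, let an estimator have absolute bias at most $\beta$ and variance at most $V<\infty$ on $\mathcal M$. Apply (8) to the function $\varphi$ of Lemma 7, and let $m\to\infty$. The effects of $\mathsf M_0$ and $\mathsf M_1$ differ by $|D|$, so for all large $L$,

$$\frac{e^{-\alpha L}}L\ \lesssim\ \beta+\sqrt{TLV}\,e^{-L}. \tag{10}$$

If the worst-case risk is $R<\infty$, we may take $\beta=\sqrt R$ and $V=R$. Choosing $e^{2L}=T\log T$ yields $R\gtrsim(T\log T)^{-\alpha}/\log^2T$. ∎

For the risk bound we may assume $R\le1$, and then $m=T^4$ suffices in Lemma 7. So the lower bound already holds for models with at most $T^5$ states.

**Theorem 2 (Bias-Variance Frontier).** Let $V_T(\beta)$ be the infimum of the worst-case variance on $\mathcal M$, over estimators with absolute bias at most $\beta$ on $\mathcal M$. Put $\ell=\log(1/\beta)$. There is a constant $C$ such that, for all small $\beta>0$ and all $T\ge C\ell$,

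$$\ell^{-1-2/\alpha}\,\frac{\beta^{2-2/\alpha}}T\ \lesssim\ V_T(\beta)\ \lesssim\ \ell^{2/\alpha}\,\frac{\beta^{2-2/\alpha}}T .$$

*Proof.* For the upper bound, choose $e^{\alpha L}=C_1\ell/\beta$. For small $\beta$ we have $L\le2\ell/\alpha$. By Lemma 3, the bias is at most $\beta$ if $C_1$ is a large enough constant. Lemma 4 then gives the stated variance.

For the lower bound, choose $e^{\alpha L}=c_1/(\beta\ell)$. For small $\beta$, this $L$ is large and at most $\ell/\alpha$. The left side of (10) is then at least $\alpha\beta/c_1$. If $c_1$ is a small enough constant, (10) forces $\sqrt{TLV}e^{-L}\gtrsim\beta$. This rearranges to the claim. ∎

**Corollary 1 (Weaker Mixing Conditions).** Replace Assumption 2 by (D) or (M). The lower bound of Theorem 1 is unchanged. The upper bound holds with exponent $\alpha_{\rm D}$ under (D), and with exponent $\alpha(\mathcal B(\gamma,2C_*\delta))$ under (M).

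*Proof.* Both classes contain $\mathcal M$, and Lemmas 3 and 4 cover both. ∎

**Corollary 2 (Recovery and Improvement of the Known Rate).** If $\delta\ge\gamma/2$, then $\alpha=\alpha_{\rm D}=\alpha_{\rm HW}$. If $\delta<\gamma/2$, then $\alpha\ge\alpha_{\rm D}>\alpha_{\rm HW}$.

*Proof.* The number $\theta=\alpha_{\rm HW}$ solves $\gamma^{1-\theta}p^{-\theta/2}=1$. So Lemma 1 gives $\alpha\ge\alpha_{\rm D}\ge\theta$.

If $\delta\ge\gamma/2$, take $\omega=\omega_1=1$ and $\omega_0=-b/\delta$ to see that $\gamma e_1\in\mathcal B_{\rm R}$. Then (4) gives $\alpha\le\theta$.

Now let $\delta<\gamma/2$, and suppose $\alpha_{\rm D}=\theta$. Then there are curves $x^{(n)}$, admissible for $\mathcal B_{\rm D}$, with $x_1^{(n)}(\theta)\to1$. We may use arm $1$ by symmetry if $p=1/2$. If $p<1/2$, arm $0$ is excluded because $|x_0(\theta)|\le\gamma^{1-\theta}(1-p)^{-\theta/2}<1$. Put

$$u_n=\gamma^{\zeta-1}p^{\zeta/2}x_1^{(n)},\qquad v_n=\gamma^{\zeta-1}p^{\zeta/2}x_0^{(n)}.$$

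On the left line, $|u_n|,|v_n|\le1$ and $|u_n-v_n|\le2\delta/\gamma$. On the right line, $|u_n|^2+|v_n|^2\le1$.

We integrate against harmonic measure at $\theta$, which gives mass $1-\theta$ to the left line. We have $\int|u_n-1|^2\le2-2\operatorname{Re}u_n(\theta)\to0$. Hence $v_n\to0$ in $L^2$ on the right line. Subharmonicity of $\log|v_n|$ then gives $v_n(\theta)\to0$. On the other hand,

$$\operatorname{Re}v_n(\theta)=\int\operatorname{Re}v_n\ge(1-\theta)(1-2\delta/\gamma)-o(1).$$

This is a contradiction. ∎

### 4.5 Discussion

**Consequence 1 (When a Small Intervention Helps).** A bound on $\delta$ improves the polynomial rate exactly when $\delta<\gamma/2$. The threshold does not depend on $p$, and it is the same under Assumption 2 and under (D).

**Consequence 2 (A Bias Floor).** By Theorem 2, an estimator with worst-case variance $O(1/T)$ has worst-case bias bounded away from zero. Some bias floor is therefore the price of parametric variance.

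**Consequence 3 (Unstructured States Do Not Help).** The upper bounds use only actions and rewards. The lower bounds allow the estimator to see the states. So the theorems hold for both fully and partially observed systems. Faster rates need further structure, such as a small state space or a known representation.

## 5 Analysis

We now evaluate the exponent for balanced experiments, $p=1/2$. Every statement here is analytic, and we report no simulations.

**A1. Closed Form for Product Bodies.** *If $q\in(0,1)$ solves $u^q+v^q=1$, then*

$$\alpha(\mathcal B(u,v))=\frac{2(1-q)}{2-q}. \tag{11}$$

*Proof.* First take any $q\in(0,1)$ and $u,v>0$. Put $\theta=2(1-q)/(2-q)$ and $n(\zeta)=(1-q/2)(\zeta-\theta)$. The real part of $n$ is $q-1$ on the left line and $q/2$ on the right line.

Write $x_\pm=(x_1\pm x_0)/2$. The constraint on the right line becomes $|x_+|^2+|x_-|^2\le1$. Suppose $|x_+|\le u$ and $|x_-|\le v$ on the left line. Then $|u^{n}x_+\pm v^{n}x_-|$ is at most $u^q+v^q$ on the left line, and at most $(u^q+v^q)^{1/2}$ on the right line. The three-lines theorem gives

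$$\max_a|x_a(\theta)|\le(u^q+v^q)^{1/(2-q)}. \tag{12}$$

If $u^q+v^q=1$, the curve with $x_+=u^{q-n}$ and $x_-=v^{q-n}$ is admissible and has $x_1(\theta)=1$. Hence $\Lambda(\theta)=1$. ∎

The proof also makes the estimator explicit. For arm $1$, the curve with $c_0+c_1=u^n$ and $c_1-c_0=v^n$ satisfies Lemma 1(a). Up to scale, it is the mixture (2) with

$$\lambda(\zeta)=1-(v/u)^{n(\zeta)}.$$

Expanding the product in (5) and inverting the Laplace transform gives

$$w_k(a_1,\dots,a_k)=\sum_{S\subseteq[k]}\Phi\!\left(\frac{L+(1-q/2)\log(u^{k-|S|}v^{|S|})}{\sqrt2}\right)\prod_{j\in S}(2a_j-1),$$

where $\Phi$ is the standard normal distribution function. For arm $0$, replace $2a_j-1$ by $1-2a_j$. Each interaction is thus kept or dropped according to its order and its lag together. The recursion for elementary symmetric polynomials computes this estimator in $O(T\log^2T)$ operations.

**A2. Small Interventions.** *If $\delta<\min(\gamma,1-\gamma)$, then*

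$$\alpha(\mathcal B(\gamma,\delta))\le\alpha_{\rm D}\le\alpha\le\alpha(\mathcal B(\gamma-\delta,\delta)). \tag{13}$$

*For fixed $\gamma$ and $\delta\to0$,*

$$1-\alpha\sim\frac{\log\log(1/\delta)}{2\log(1/\delta)}. \tag{14}$$

*The same asymptotic holds for both upper-bound exponents in Corollary 1, with $C_*$ fixed.*

*Proof.* The inclusions $\mathcal B(b,\delta)\subseteq\mathcal B_{\rm R}\subseteq\mathcal B_{\rm D}\subseteq\mathcal B(\gamma,\delta)$ give (13).

Let $u\to\gamma$, and let $v$ be a fixed multiple of $\delta$. The solution of $v^q=1-u^q$ tends to $0$, so $1-u^q\sim q\log(1/\gamma)$. Taking logarithms gives $q\log(1/v)=\log(1/q)+O(1)$. Hence $q\sim\log\log(1/\delta)/\log(1/\delta)$. By (11), $1-\alpha(\mathcal B(u,v))=q/(2-q)\sim q/2$. This covers both ends of (13), and the body used under (M). ∎

Thus (14) governs the minimax rate under all three mixing conditions, and its leading term does not depend on the mixing time.

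**A3. Slow Mixing.** *Put $\eta=\delta/\gamma$. If $\eta<1/e$ and $e\,\eta\,t_{\rm mix}\ge1$, then*

$$\frac2{2+e\,t_{\rm mix}\,\eta\log(1/\eta)}\le\alpha_{\rm D}\le\alpha\le\frac2{2+t_{\rm mix}\,\eta\log(1/\eta)}.$$

*Proof.* For the upper bound, let $q$ solve $b^q+\delta^q=1$. By Jensen's inequality,

$$e^{q/t_{\rm mix}}=(1-\eta)^q+\eta^q\ge\exp\big((1-q)\,\eta\log(1/\eta)\big).$$

So $q/(1-q)\ge t_{\rm mix}\,\eta\log(1/\eta)$. Now use $\alpha\le\alpha(\mathcal B(b,\delta))=2/(2+q/(1-q))$.

For the lower bound, let $\Lambda$ belong to $\mathcal B_{\rm D}$, and put $\Psi(\theta)=\log\Lambda(\theta)+(1-\theta)/t_{\rm mix}$. This function is convex, and $\Psi(0)\le0$.

Apply (12) with $u=\gamma$, $v=\delta$ and $q=1-1/\log(1/\eta)$. Then $\eta^q=e\eta$, and the corresponding point is $\theta_1=2/(1+\log(1/\eta))$. We obtain

$$\Psi(\theta_1)\le\frac{\log(1+e\eta)}{2-q}\le s\theta_1,\qquad s:=\frac e2\,\eta\log(1/\eta).$$

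The hypothesis gives $\theta_2:=1/(1+s\,t_{\rm mix})\le\theta_1$. By convexity, $\Psi(\theta_2)\le s\theta_2=(1-\theta_2)/t_{\rm mix}$. Thus $\Lambda(\theta_2)\le1$, and $\alpha_{\rm D}\ge\theta_2$. ∎

For example, if $\delta=1/t_{\rm mix}$ and $t_{\rm mix}$ is large, the exponent is of order $1/\log t_{\rm mix}$. The exponent (1) is of order $1/t_{\rm mix}$.

**A4. A Numerical Instance.** Take $\gamma=0.9$ and $\delta=0.01$. We have $0.9^{0.61}+0.01^{0.61}<1$ and $0.89^{0.585}+0.01^{0.585}>1$. So (11) and (13) give

$$0.56<\alpha_{\rm D}\le\alpha<0.59,\qquad\text{whereas}\qquad\alpha_{\rm HW}<0.24 .$$

The closed-form estimator of A1, with $(u,v)=(\gamma,\delta)$, already has exponent above $0.56$.

## 6 Conclusion

For regenerating systems, we determined the minimax rate and the bias-variance frontier of Bernoulli experiments under Markovian interference, up to logarithmic factors. One interpolation problem in $\mathbb C^2$ gives both bounds. Its primal curves are complex mixing weights for the estimator, and its dual curves describe the hard systems.

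Three matters remain open. The logarithmic factors do not match. Under (D) with $\delta<\gamma/2$, and under (M), we bracket the exponent but do not identify it exactly. Finally, the estimator uses the values of $\gamma$ and $\delta$, and we have not studied adaptation to them.
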